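# One Detector for Every Model: First-Order Optimal Watermarking under Key-Blind Cosine Attacks in High-Dimensional Embedding Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic watermarks for large language models (LLMs) are meant to survive paraphrasing. Their limits are known when a paraphrase stays inside a fixed cluster and the key distribution may depend on the model. We study the problem without either assumption. The attacker sees one text but not the key, and may output any embedding whose cosine with the original is at least $\rho$. The detector sees only that embedding and a model-independent key.

We show that the role of the number of clusters passes to an *effective number of meanings*, the value of a convex Gaussian program. For every output distribution with at most $e^L$ atoms, this quantity determines the minimum miss-detection error of distortion-free watermarking, in the worst case over rotations of the distribution. The bounds match up to an additive $1/L$ and a shift of $O_\rho(\sqrt{L\log L})$ in the log false-alarm rate. One explicit detector attains the upper bound for all models, all $\rho$ and all dimensions. The lower bound holds when the ambient dimension is at least a constant times $L$ times the rank of the distribution.

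As a consequence, consider models with semantic entropy at least $H$ at cosine threshold $s\in(0,\rho^2)$. In dimension at least of order $H^3$, their optimal false-alarm exponent is $(1+o(1))H(\rho^2-s)/(1-s)$. The constructions are information-theoretic and are not computationally efficient.

## 1 Introduction

An LLM watermark couples generated text with a secret key, so that a key holder can later recognize the text (Kirchenbauer et al., 2023; Kuditipudi et al., 2024). Paraphrasing changes tokens much more than it changes embeddings, so many recent methods place the watermark in an embedding space.

Such a method should leave the output distribution unchanged. It should survive every rewrite that keeps the embedding close. Its detector should also work without the model or the prompt. *How well can a given model be watermarked under all three requirements, and by which detector?*

Existing designs include hashed regions (Hou et al., 2024; Yossef et al., 2026), multiple channel constraints (Huo et al., 2026) and a keyed Gaussian direction (Gumma et al., 2026). The closest optimality theorem is due to Ai and He (2026). They partition texts by a map $f$ and let the attacker move within a cluster. For an output distribution $Q$ and false-alarm (FA) level $\alpha$, their minimum distortion-free miss-detection (MD) error can be written as

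$$\sum_k\big(Q(f^{-1}(k))-\alpha\big)_+=\max_A\big\{Q(A)-\alpha\,|f(A)|\big\}.\tag{1}$$

Thus a set of texts is hard to watermark when it meets fewer than about $1/\alpha$ clusters. Appendix A discusses further work.

Two assumptions separate (1) from the question above. First, closeness of embeddings is not an equivalence relation, so paraphrases can cross cluster boundaries. Second, the key distribution attaining (1) is built from $Q$. This is why PASA, the algorithm of Ai and He, needs a surrogate model for detection.

This paper finds the counterpart of (1) without these assumptions, for attackers who do not know the key. Our contributions are:

- **A formula for every model.** In high ambient dimension, (1) holds to first order in $\log(1/\alpha)$ with $|f(A)|$ replaced by an effective number of meanings $N_\rho(A)$ (Theorem 1). No independence, stationarity or entropy assumption is needed.
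- **One detector that attains it.** A union of overlapping random spherical caps achieves the formula for all models and attack strengths, in every dimension (Theorem 2).
- **Explicit limits.** We evaluate the formula for models of given semantic entropy and for a product source (Corollaries 3 and 4). We also show that sequence-level cluster matching fails under these attacks in high dimension, whatever the clusters (Proposition 5).

## 2 A Framework for Model-Agnostic Watermarking in Embedding Space

**Source.** A fixed encoder maps texts to the unit sphere $\mathbb S^{n-1}$. A model and a prompt induce a finitely supported law $Q$ on the sphere, called the *source*. Its *rank* $d$ is the dimension of the span of its support. We let $L$ be any upper bound on $\log|\operatorname{supp}Q|$. For $T$ tokens from a vocabulary $\mathcal V$, one may take $L=T\log|\mathcal V|$. Logarithms are natural unless a base is shown.

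**Watermark Embedding.** The key $\zeta$ has a law $P_\zeta$ that does not depend on $Q$. An *embedder* is a coupling of $X\sim Q$ with $\zeta\sim P_\zeta$. The generator draws $X$ given $\zeta$, then draws a text from the model conditioned on having embedding $X$. Averaged over the key, the text has exactly its original law, so the scheme is distortion-free.

**Watermark Detection under Cosine Attacks.** A *level-$\alpha$ detector* consists of $P_\zeta$ and a measurable rule $\gamma(y,\zeta)\in\{0,1\}$ such that

$$\Pr(\gamma(y,\zeta)=1)\le\alpha\qquad\text{for all }y\in\mathbb S^{n-1}.$$

This bounds the FA error on every text chosen independently of the key, including paraphrased human text.

For $0<\rho<1$, a *$\rho$-attack* is a Markov kernel from $X$ to $Y\in\mathbb S^{n-1}$ with $\langle X,Y\rangle\ge\rho$ almost surely. It may depend on the source and on the whole scheme, but not on the realized key. The MD error of a detector on $Q$ is

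$$\beta(\gamma,Q)=\inf_{\text{embedders}}\ \sup_{\rho\text{-attacks}}\Pr(\gamma(Y,\zeta)=0).$$

Hiding the key is necessary in high dimension. With probability at least $1-2\alpha$, the detector rejects at least half of the sphere. By Lévy's inequality, all but a fraction $2e^{-c_\rho n}$ of the sphere then has cosine at least $\rho$ with a rejected point. On a randomly rotated source, a key-aware attacker is therefore detected with probability at most $2\alpha+2e^{L-c_\rho n}$.

**Optimization Problem.** To measure the difficulty of one source, we let the detector be designed for its probabilities and all its pairwise cosines. Only its orientation is withheld:

$$\beta^*(Q,\alpha)=\inf_{\text{level-}\alpha\text{ detectors}}\ \sup_{O\in\mathrm O(n)}\beta(\gamma,OQ).\tag{P}$$

A detector that matches (P) for all $Q$ at once competes with every such specialized design.

## 3 Fundamental Limit and Optimal Scheme

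### 3.1 Fundamental Limit

**The Effective Number of Meanings.** Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For a nonempty finite $A\subset\mathbb S^{n-1}$, define

$$N_\rho(A)=\inf\Big\{\mathbb E\max_{x\in A}e^{\langle g,v_x\rangle_+^2/2}\ :\ v_x\in\mathbb R^n,\ \langle x,v_x\rangle=\rho\ \text{ for all }x\in A\Big\},\tag{2}$$

and set $N_\rho(\emptyset)=0$. This is a convex program whose value depends only on the pairwise cosines in $A$. The expectation is finite exactly when all $|v_x|<1$.

One can read $v_x$ as the mean of the attacked embedding of $x$, with noise supplying the remaining length. The quantity $e^{\langle g,v\rangle_+^2/2}$ is the reciprocal of the tail bound that a key direction $g$ assigns to $v$. So (2) measures the evidence obtainable by choosing among the texts in $A$, after the attacker has made that choice as useless as possible.

In analogy with (1), put

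$$B_Q(\alpha)=\max_{A\subseteq\operatorname{supp}Q}\big\{Q(A)-\alpha N_\rho(A)\big\}.$$

In the next two theorems, $C_0$ and $L_0$ are sufficiently large constants depending only on $\rho$, and $\Delta=C_0\sqrt{L\log L}$.

**Theorem 1 (Minimum MD Error).** *Let $L\ge L_0$ and $\alpha\in(0,1)$. If $Q$ has at most $e^L$ atoms and rank $d$, and $n\ge C_0dL$, then*

$$B_Q(e^{\Delta}\alpha)-\frac1L\ \le\ \beta^*(Q,\alpha)\ \le\ B_Q(e^{-\Delta}\alpha)+\frac1L .$$

The proof is in Appendix C. When $\log(1/\alpha)$ is proportional to the text length, $\Delta$ is of lower order. The theorem then identifies the optimal FA exponent, including its constant. The lower bound covers all measurable detectors and keys of any size.

**A Universally Optimal Detector.** Let the key consist of independent standard Gaussian vectors $g_{m,j}\in\mathbb R^n$, for $m\ge1$ and $1\le j\le2^m$. Define

$$\gamma^*(y,\zeta)=\mathbf 1\Big\{\exists\,(m,j):\ \tfrac12\langle g_{m,j},y\rangle_+^2\ge\log\frac{m(m+1)2^m}{\alpha}\Big\}.\tag{3}$$

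**Theorem 2 (One Detector for Every Model).** *For every $n$ and $\alpha\in(0,1)$, the detector $\gamma^*$ has level $\alpha$. For every $\rho\in(0,1)$, every $L\ge L_0$ and every source $Q$ with at most $e^L$ atoms, there is an embedder whose MD error under every $\rho$-attack is at most $B_Q(e^{-\Delta}\alpha)+1/L$.*

The proof is in Appendix D. The key and the detector depend on none of $Q$, $L$ and $\rho$.

### 3.2 Scheme Design

The embedder is built in four steps.

**(G1) Solve the attacker's problem.** For each set $A$ with large $N_\rho(A)$, minimize a tie-broken version of (2). The minimizer assigns to each $x\in A$ the convex cell of directions $g$ at which $x$ attains the maximum.

**(G2) Form robust directions.** Reweight the Gaussian measure on each cell. Optimality of the attack forces the mean of the cell of $x$ to be parallel to $x$. Conditioning on a slab concentrates the measure near that mean. A direction drawn from it then has, with high probability, a large inner product with any given paraphrase of $x$.

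**(G3) Balance the texts.** Mix these constructions over $A$, so that they cover as much of the mass of $Q$ as possible.

**(G4) Couple with the key.** Plant the direction at a random position of a block $m$ that is large enough to hide it. A maximal coupling then restores the exact law of the key.

**(D) Detection.** Apply (3). The factor $2^m$ pays for not knowing which position was used.

## 4 Evaluating the Limit

**Semantic Entropy.** Following Yossef et al. (2026), define

$$H_s(Q)=-\log\Pr(\langle X,X'\rangle\ge s),$$

where $X,X'\sim Q$ are independent. The threshold $s$ allows for the similarity that responses to one prompt naturally share.

**Corollary 3.** *Fix $0<s<\rho^2<1$ and let $\kappa=(\rho^2-s)/(1-s)$. There is $C=C(s,\rho)$ such that the following hold for $H\ge C$.*

*(a) Suppose $\log(1/\alpha)\le\kappa H-C\sqrt{H\log H}$. In every dimension, every source with $H_s(Q)\ge H$ has $\beta(\gamma^*,Q)\le3/H$. The embedder needs only $\lfloor e^H/H\rfloor$ independent samples from $Q$.*

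*(b) Suppose $\log(1/\alpha)\ge\kappa H+C\sqrt{H\log H}$ and $n\ge CH^3$. Every level-$\alpha$ detector has a source with $H_s(Q)\ge H$ and $\beta(\gamma,Q)\ge1-2/H$.*

For example, if $s=0.5$ and $\rho=0.9$, each nat of semantic entropy is worth $0.62$ nats of evidence, asymptotically and in the worst case.

The factor $\kappa$ is the price of not knowing the model. The source in (b) is uniform on at least $e^H$ points with pairwise cosines below $s$. If $k$ of them have cosine at least $\rho$ with one unit vector, then $k^2\rho^2\le k+k(k-1)s$, so $k\le1/\kappa$. Hence the model-dependent key $\zeta=X$, with the test $\langle y,\zeta\rangle\ge\rho$, has no misses at level $e^{-H}/\kappa$.

**A Product Source.** Let $\Phi$ be the standard normal distribution function.

**Corollary 4.** *Let $Q$ be uniform on $\{\pm T^{-1/2}\}^T\subset\mathbb R^n$, with $n\ge C_0T^2$, and let $\alpha=e^{-TE}$ for a fixed $E>0$. As $T\to\infty$, $\beta^*(Q,\alpha)$ tends to $0$ if $E<E_\rho$ and to $1$ if $E>E_\rho$, where*

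$$E_\rho=\max_{\lambda\ge0}\Big\{\log\big(2\Phi(\lambda)\big)-\frac{1-\rho^2}{2\rho^2}\lambda^2\Big\}.$$

**Cluster Matching.** In the sequence-level scheme of Ai and He (2026, Theorem 2), the key is either the cluster index $f(X)$ or an overflow symbol. Each index has probability at most $\alpha$, and the detector tests $f(Y)=\zeta$.

**Proposition 5.** *Fix $\rho<\rho'<1$. For every finite measurable partition $f$ of $\mathbb S^{n-1}$ and every source $Q$, there are a rotation of $Q$ and a $\rho$-attack under which this scheme detects with probability at most $2\alpha^{(1-\rho')/2}+o(1)$. The $o(1)$ term vanishes as $n\to\infty$, uniformly in $f$, $Q$ and $\alpha$.*

This holds even though the key distribution is adapted to the rotated source. It concerns the sequence-level rule, not the token-level implementation of PASA. The three results are proved in Appendix E.

## 5 Conclusion

Under key-blind cosine attacks in high dimension, the minimum MD error has the same form as under cluster attacks, to first order in the FA exponent. The count of clusters becomes the Gaussian quantity (2), and the partition becomes the family of overlapping caps (3). Knowing the geometry of a source without its orientation gives a detector no first-order advantage.

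## 6 Limitations

- The scheme works on whole texts. Only blocks $m=O_\rho(L)$ of the key are needed, but these are exponentially large, and we give no efficient embedder.
- Each key marks one text. Key reuse and queries to the detector are not covered.
- The lower bound requires $n\ge C_0dL$, lets the attacker output any unit vector, and assumes that the detector sees only the embedding. Theorem 2 remains valid for full-rank sources and for attackers restricted to real texts, but need not be optimal there.
- Theorem 1 is sharp only for exponents much larger than $\sqrt{L\log L}$. Subsampling, as in Corollary 3, can reduce $L$.

# Appendix

## A Related Works

**Watermarking Theory.** Huang et al. (2023) introduced the coupling formulation and the notion of model-agnosticism used here. They treat model-agnostic watermarking without attacks and, separately, give a linear program for robust watermarking with a model-dependent key. He et al. (2025, 2026) characterize jointly optimal embedders and detectors. In their optimal schemes, either the detection rule or the key distribution depends on the source. Lattimore (2026) expresses ignorance of the model through a symmetry assumption, as (P) does with rotations. Yossef et al. (2026) bound the detection rate of a hashing scheme from below in terms of semantic entropy. Corollary 3 gives the optimal exponent for that entropy under attack.

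**Codebooks and Filters.** Letting the encoder choose a codeword aligned with information that the decoder lacks is the idea of dirty-paper coding (Costa, 1983; Cohen and Lapidoth, 2002). Gaussian caps serve as locality-sensitive filters in similarity search (Andoni et al., 2017; Christiani, 2017). Step (G4) is a soft-covering argument (Cuff, 2013). Proposition 5 uses hypercontractivity in the manner of Motwani et al. (2007).

**Gaussian Processes.** The expectation in (2) is a relative of the Wills functional (Vitale, 1996; Mourtada, 2023). Lemma 7 is an exponential-moment version of an inequality of Khaoulani (1992), which extends Gordon (1985), and has a similar proof. Inequality (5) is a log-Harnack inequality (Wang, 2010). Using reverse hypercontractivity for strong converses follows Liu et al. (2020). The main new steps are Lemmas 8 and 9.

## B Preliminaries

We write $\nu$ for the standard Gaussian measure on $\mathbb R^n$, $Z,Z'$ for independent vectors with law $\nu$, and $D$ for relative entropy. In Appendices C and D, constants $C,c>0$ depend only on $\rho$, and not on $C_0$. Define the Ornstein–Uhlenbeck kernel

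$$U_\theta F(z)=\mathbb E\,F\Big(\frac{z+\sqrt\theta Z}{\sqrt{1+\theta}}\Big),\qquad\theta\ge0.$$

It preserves $\nu$. We write $PU_\theta$ for the image of a law $P$ under it. We use the following standard facts.

**(F1) Donsker–Varadhan.** $\mathbb E_P\varphi\le D(P\|P')+\log\mathbb E_{P'}e^\varphi$.

**(F2) Entropy along the flow.** If $dP/d\nu$ is bounded, then $D(PU_\theta\|\nu)$ is nonincreasing and convex in $\theta\ge0$. Indeed, in the time $t=\frac12\log(1+\theta)$ its derivative is minus the relative Fisher information, and that information is nonincreasing (Bakry et al., 2014, Chapter 5). Convexity passes to $\theta$ because $t$ is concave in $\theta$.

**(F3) Reverse hypercontractivity** (Borell, 1982). For Borel $S$ and $0<p\le1$,

$$\mathbb E\log\Pr\big(\sqrt{1-p}\,Z+\sqrt p\,Z'\in S\mid Z\big)\ge p^{-1}\log\nu(S).$$

**(F4) Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa's theorem). A real log-concave variable lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007). If $W$ has density $e^{-|w|^2/2}$ times a log-concave function, then $\Pr(\langle W-\mathbb EW,y\rangle<-u)\le e^{-u^2/2}$ for $|y|\le1$ and $u\ge0$ (Bakry et al., 2014).

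**(F5) Convexity inequality** (Kahane, 1985). For a centered Gaussian vector $(\xi_i)_{i\le M}$, let $F=M^{-1}\sum_ie^{\xi_i-\mathbb E\xi_i^2/2}$. Then $\mathbb E[F\log F]$ does not decrease when the covariance matrix increases entrywise.

For a family $v=(v_x)_{x\in A}$, write $\mathcal Z(v)$ for the expectation in (2).

**Lemma 6.** *For nonempty $A$, we have $1\le N_\rho(A)\le|A|/\sqrt{1-\rho^2}$. The infimum in (2) may be restricted to vectors in the span of $A$. The function $N_\rho$ is rotation invariant, monotone and subadditive in $A$. Finally, $\log N_\rho(A)$ is convex in $\rho$.*

*Proof.* The integrand is at least $1$. For the upper bound, take $v_x=\rho x$ and bound the maximum by the sum. Projecting every $v_x$ onto the span of $A$ preserves the constraints and, by conditional Jensen, does not increase $\mathcal Z$. Rotation invariance is immediate. Monotonicity and subadditivity follow by restricting and combining feasible families. By Hölder's inequality $\log\mathcal Z$ is convex, and the constraints are jointly linear in $(v,\rho)$. This gives the last claim. ∎

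## C Proof of Theorem 1

Since $B_Q$ is rotation invariant, the upper bound follows from Theorem 2. For the lower bound, let $\Gamma$ be an $n\times d$ matrix with independent standard Gaussian entries. It will supply the unfavorable rotation.

### C.1 A comparison inequality

**Lemma 7.** *Let $u_1,\dots,u_M$ be unit vectors in $\mathbb R^d$, and let $k:\mathbb R^n\to\mathbb R$ be $\lambda$-Lipschitz. With $g$ standard Gaussian in $\mathbb R^d$,*

$$\mathbb E\max_ie^{k(\Gamma u_i)}\le\int e^k\,d\nu\cdot\mathbb E\max_ie^{\lambda\langle g,u_i\rangle-\lambda^2/2}.$$

*Proof.* By mollification, assume that $k$ is smooth with bounded Hessian. For $p\ge1$, let $\Psi(\xi)=(\sum_ie^{p\xi_i})^{1/p}$. Then $\partial_{ij}\Psi\le0$ for $i\ne j$.

Evaluate $\Psi$ at $\xi_i=k(z_i)+\lambda b_i$ for two Gaussian families:

$$(z_i,b_i)=(\Gamma u_i,g_0)\qquad\text{and}\qquad(z_i,b_i)=(Z,\langle g,u_i\rangle).$$

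Here $g_0$ is standard normal and $\Gamma,g_0,Z,g$ are independent. In both families each pair $(z_i,b_i)$ is standard Gaussian, and the $z$'s are independent of the $b$'s.

By the Gaussian interpolation formula, the first expectation of $\Psi$ minus the second is an integral, along the interpolating family, of

$$\frac12\sum_{i\ne j}\mathbb E\Big[\partial_{ij}\Psi\cdot\big(1-\langle u_i,u_j\rangle\big)\big(\lambda^2-\langle\nabla k(z_i),\nabla k(z_j)\rangle\big)\Big]\le0.$$

Let $p\to\infty$ and divide by $\mathbb Ee^{\lambda g_0}=e^{\lambda^2/2}$. ∎

### C.2 From hitting to entropy

The next lemma shows that a set which the random points $\Gamma u_i$ can hit supports a law of small relative entropy after noise is added.

**Lemma 8.** *Let $u_1,\dots,u_M$ be unit vectors in $\mathbb R^d$, with $M\le e^L$. Let $r\in[\rho,1)$ satisfy $\theta_*:=r^{-2}-1\ge1/L$, and put $N=\mathbb E\max_ie^{r^2\langle g,u_i\rangle_+^2/2}$. Suppose that a Borel set $\mathcal T\subseteq\mathbb R^n$ satisfies*

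$$\Pr(\exists i:\Gamma u_i\in\mathcal T)\ge L^{-3}.$$

*Then some probability measure $P'$ on $\mathcal T$ has $D(P'U_{\theta_*}\|\nu)\le\log N+C\log L$.*

*Proof.* Let $P$ be the law of the first $\Gamma u_i$ that lies in $\mathcal T$, conditioned on there being one. Then $dP/d\nu\le e^{L'}$, where $L'=L+3\log L$.

For $\lambda\ge0$ and real $a$, we have $\lambda a\le r^2a_+^2/2+\lambda^2/(2r^2)$. Lemma 7 therefore gives

$$\int e^k\,dP\le L^3N\,e^{\lambda^2\theta_*/2}\int e^k\,d\nu\qquad\text{for every }\lambda\text{-Lipschitz }k.\tag{4}$$

**Step 1: a profile for each point.** Put $I=\lceil L'/\theta_*\rceil$ and $\theta_j=j^2/(2I)$. Let $J$ be the least integer with $\theta_J\ge L'$. Both $I$ and $J$ are at most polynomial in $L$. For $1\le j\le J$, define

$$F_j=\frac{d(PU_{\theta_j})}{d\nu},\qquad\ell_j=U_{\theta_j}\log F_j,$$

and set $\ell_0\equiv L'$. These functions are finite, since $\log F_j$ is at most $L'$ and is bounded below by a quadratic.

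The Gaussian laws $\delta_zU_\theta$ and $\delta_wU_\theta$ have relative entropy $|z-w|^2/(2\theta)$. By (F1),

$$\ell_j(z)\le\log U_{\theta_j}F_j(w)+\frac{|z-w|^2}{2\theta_j}\qquad(1\le j\le J).\tag{5}$$

**Step 2: most profiles meet every line in a family.** Put $b=\log(18IJL^3N)$. For $1\le i\le I$, let

$$\mathcal T_i=\{z:\ \ell_j(z)+i(\theta_j-\theta_*)>b\ \text{ for all }0\le j\le J\}.$$

We claim that $P(\mathcal T_i)\le1/(2I)$. Assume that $\mathcal T_i$ is nonempty and let $\lambda=\sqrt{2i}$. Take $z\in\mathcal T_i$ and $w\in\mathbb R^n$, and write $\delta=|z-w|$.

If $\delta>\lambda\theta_J$, then $\lambda\delta>L'$. The condition for $j=0$ gives $b+i\theta_*-\lambda\delta<0$.

Otherwise choose $j\ge1$ with $\theta_{j-1}\le\delta/\lambda\le\theta_j$. Then

$$i\theta_j+\frac{\delta^2}{2\theta_j}-\lambda\delta=\frac{(\lambda\theta_j-\delta)^2}{2\theta_j}\le\frac{\lambda^2(\theta_j-\theta_{j-1})^2}{2\theta_j}\le2.$$

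Together with (5), this gives $b+i\theta_*-\lambda\delta\le2+\log U_{\theta_j}F_j(w)$.

Combining the two cases, the function $k(w)=-\lambda\operatorname{dist}(w,\mathcal T_i)$ satisfies

$$e^{b+i\theta_*}e^{k}\le1+e^2\sum_{j=1}^JU_{\theta_j}F_j .$$

The right side has $\nu$-integral at most $9J$. Since $k=0$ on $\mathcal T_i$, inequality (4) yields $P(\mathcal T_i)\le9JL^3Ne^{-b}=1/(2I)$, as claimed.

**Step 3: convexity.** A set of $P$-measure at least $1/2$ avoids every $\mathcal T_i$. For $z$ in this set and each $i$, choose an index $j(i)$ with

$$\ell_{j(i)}(z)+i(\theta_{j(i)}-\theta_*)\le b.$$

Take the least such index. Then $j(I)=0$, since $L'-I\theta_*\le0\le b$.

Let $i$ be the least index with $\theta_{j(i)}\le\theta_*$, and put $j=j(i)$. If $i>1$, put $j'=j(i-1)$, so that $\theta_{j'}>\theta_*$. If $i=1$, put $j'=j$. In either case,

$$\ell_q(z)+(i-1)(\theta_q-\theta_*)\le b+\theta_*\qquad\text{for }q\in\{j,j'\}.\tag{6}$$

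Some triple $(i,j,j')$ is shared by a measurable set $\mathcal E$ with $P(\mathcal E)\ge1/(2I(J+1)^2)$. Let $P'=P(\cdot\mid\mathcal E)$ and $\phi(\theta)=D(P'U_\theta\|\nu)$. Since $P'\le P/P(\mathcal E)$,

$$\phi(\theta_q)\le\int\ell_q\,dP'-\log P(\mathcal E)\qquad(0\le q\le J).$$

By (6), the function $\phi(\theta)+(i-1)(\theta-\theta_*)$ is at most $b+\theta_*-\log P(\mathcal E)$ at both $\theta_j$ and $\theta_{j'}$. By (F2), the same bound holds at $\theta_*$: use monotonicity if $i=1$ and convexity if $i>1$. As $\theta_*\le\rho^{-2}$, this bound is at most $\log N+C\log L$. ∎

### C.3 The attack

We may assume that $B_Q(e^\Delta\alpha)>0$. Let $A$ attain this maximum. Then

$$Q(A)\ge B_Q(e^\Delta\alpha),\qquad\alpha N_\rho(A)\le e^{-\Delta}.\tag{7}$$

Identify the span of $\operatorname{supp}Q$ with $\mathbb R^d$, and let $\eta=\sqrt{(\log L)/L}$. Apply the convexity in Lemma 6 on $[\rho,(1+\rho)/2]$, where $\log N$ lies between $0$ and $L+C$. This gives vectors $v_x\in\mathbb R^d$, $x\in A$, with

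$$\langle x,v_x\rangle=\rho+3\eta,\qquad\log\mathcal Z(v)\le\log N_\rho(A)+C\eta L.\tag{8}$$

In particular, $\rho+3\eta\le|v_x|<1$. Let $u_x=v_x/|v_x|$. Let $r_x$ be the largest of $1-\eta,1-2\eta,\dots$ that does not exceed $|v_x|$. Put

$$\tilde v_x=\sqrt{1-\eta}\,r_xu_x,\qquad V_x=\Gamma\tilde v_x+\sqrt{1-|\tilde v_x|^2}\,Z,$$

with $Z$ independent of $\Gamma$. Then $|\tilde v_x-v_x|\le2\eta$, so $\langle x,\tilde v_x\rangle\ge\rho+\eta$. For a Borel set $S$, define

$$\Lambda(\Gamma,S)=\max_{x\in A}\Pr(V_x\in S\mid\Gamma).$$

**Claim.** *If $\nu(S)\le L^2\alpha$, then $\mathbb E\Lambda(\Gamma,S)\le2L^{-2}$.*

For each of the at most $1/\eta$ values $r$ of $r_x$, let

$$\mathcal T^r=\Big\{z:\ \Pr\Big(\sqrt{1-\eta}\,rz+\sqrt{1-(1-\eta)r^2}\,Z\in S\Big)\ge L^{-2}\Big\}.$$

Suppose that, with probability at least $L^{-3}$, some $x$ with $r_x=r$ has $\Gamma u_x\in\mathcal T^r$. With $\theta=r^{-2}-1\ge\eta$, Lemma 8 gives a law $P'$ on $\mathcal T^r$ such that

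$$D(P'U_\theta\|\nu)\le\log\mathcal Z(v)+C\log L.$$

Let $F(y)=\Pr(\sqrt{1-\eta}\,y+\sqrt\eta Z'\in S)$, so that $\int F\,d\nu=\nu(S)$. For $z\in\mathcal T^r$, apply (F3) to a translated and rescaled copy of $S$, with $p=\eta/(1-(1-\eta)r^2)\ge\eta$. It gives $U_\theta\log F(z)\ge-2\eta^{-1}\log L$. By (F1), (7) and (8),

$$\log\nu(S)\ge-2\eta^{-1}\log L-D(P'U_\theta\|\nu)\ge\log\alpha+\Delta-C\sqrt{L\log L}.$$

For large $C_0$, this contradicts $\nu(S)\le L^2\alpha$. Hence $\mathbb E\Lambda\le L^{-2}+L^{-3}/\eta\le2L^{-2}$, proving the claim.

**Choosing the rotation.** Fix a level-$\alpha$ detector and let $S_\zeta=\{z\ne0:\gamma(z/|z|,\zeta)=1\}$. Then $\mathbb E\nu(S_\zeta)\le\alpha$. With $\Gamma$ independent of $\zeta$, Markov's inequality and the claim give $\mathbb E\Lambda(\Gamma,S_\zeta)\le3L^{-2}$.

All singular values of $\Gamma$ lie within $\sqrt d+2$ of $\sqrt n$ with probability at least $1-2e^{-2}>1/2$ (Davidson and Szarek, 2001). We can therefore fix a matrix $\Gamma$ with this property and with

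$$\mathbb E_\zeta\Lambda(\Gamma,S_\zeta)\le6L^{-2}.$$

The isometry $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ satisfies $\|\Gamma-\sqrt n\,O\|\le\sqrt d+2$. It extends to an element of $\mathrm O(n)$, and we use the source $OQ$.

**Attacking.** On input $Ox$ with $x\in A$, draw a fresh $Z$. Output $V_x/|V_x|$ if its cosine with $Ox$ is at least $\rho$. In all other cases, return the input. This is a $\rho$-attack.

Let $u=2\sqrt{\log L}$ and $\epsilon=(\sqrt d+2+u)/\sqrt n$. Since $n\ge C_0dL$, we have $\epsilon\le\eta/3$. Except with probability $3L^{-2}$,

$$\langle Z,Ox\rangle\ge-u,\qquad\langle Z,O\tilde v_x\rangle\le u,\qquad|Z|\le\sqrt n+u.$$

These inequalities imply $\langle Ox,V_x\rangle\ge\sqrt n(\rho+\eta-\epsilon)$ and $|V_x|\le\sqrt n(1+2\epsilon)$. The cosine is then at least $\rho$.

Consequently, for every coupling of $X\sim OQ$ with the key,

$$\Pr\big(X\in OA,\ \gamma(Y,\zeta)=1\big)\le\mathbb E_\zeta\Lambda(\Gamma,S_\zeta)+3L^{-2}\le1/L.$$

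The MD error is at least $Q(A)-1/L$, and (7) completes the proof. ∎

## D Proof of Theorem 2

For a fixed unit vector $y$, the Gaussian tail bound shows that each pair $(m,j)$ triggers (3) with probability at most $\alpha/(m(m+1)2^m)$. These bounds sum to $\alpha$, so $\gamma^*$ has level $\alpha$.

Put

$$\varepsilon=L^{-2},\qquad N_0=\varepsilon e^\Delta/\alpha\ge8,\qquad B=B_Q(e^{-\Delta}\alpha).$$

Call $A\subseteq\operatorname{supp}Q$ *rich* if $N_\rho(A)\ge N_0$. By the definition of $B$,

$$Q(A)\le B+\varepsilon\qquad\text{whenever }A\text{ is not rich}.\tag{9}$$

If no set is rich, then $B+\varepsilon\ge1$ and there is nothing to prove.

### D.1 Robust directions

Let $h(t)=25(1+t)^2e^{(1+t)^2/2}$.

**Lemma 9.** *Every rich set $A$ has a subset $A'$ with the following property. For $x\in A'$ there are numbers $\omega_x,t_x>0$, pairwise disjoint sets $K_x\subset\mathbb R^n$ and probability measures $\mu_x$ such that:*

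1. *$\sum_{x\in A'}\omega_x\ge N_0/2$;*
2. *$\omega_x\,d\mu_x/d\nu\le h(t_x)\mathbf 1_{K_x}$, with $h(t_x)\ge N_0/4$ and $t_x\le C\sqrt L$;*
3. *$\mu_x\{z:\langle z,y\rangle<t_x-C\sqrt{\log L}\}\le\varepsilon$ for every unit vector $y$ with $\langle x,y\rangle\ge\rho$.*

*Proof.* **Step 1: first-order optimality.** Choose distinct numbers $a_x\in[0,1]$, $x\in A$. Put

$$\tau_x(z)=\langle z,v_x\rangle+a_x,\qquad\tau=\max_x(\tau_x)_+ .$$

Minimize $\int e^{\tau^2/2}d\nu$ subject to $\langle x,v_x\rangle=\rho$ for all $x\in A$. The objective is at least $\mathcal Z(v)\ge N_0$. It is lower semicontinuous by Fatou's lemma, and finite exactly when all $|v_x|<1$. So a minimizer exists, and it has $\rho\le|v_x|<1$.

At this minimizer, define the disjoint convex cells

$$K_x=\{z:\ \tau_x(z)>0,\ \tau_x(z)>\tau_{x'}(z)\text{ for all }x'\ne x\}.$$

The $a_x$ are distinct, so ties have measure zero even when some $v_x$ coincide. By dominated convergence the objective is differentiable. Its gradient in $v_x$ is

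$$\int_{K_x}z\,\tau_xe^{\tau_x^2/2}\,d\nu ,$$

and optimality makes this vector a multiple of $x$.

Let $\omega_x=\int_{K_x}\tau_xe^{\tau_x^2/2}d\nu$. Since $te^{t^2/2}\ge e^{t^2/2}-1$ for $t\ge0$, we have $\sum_x\omega_x\ge N_0-1$.

For $\omega_x>0$, let $\pi_x$ be the law with $\nu$-density $\omega_x^{-1}\tau_xe^{\tau_x^2/2}\mathbf 1_{K_x}$. Let $t_x>0$ be the mean of $\tau_x$ under $\pi_x$. The mean of $\pi_x$ is parallel to $x$ and $\langle x,v_x\rangle=\rho$, so

$$\int z\,d\pi_x=\frac{t_x-a_x}{\rho}\,x.\tag{10}$$

**Step 2: concentration.** Fix such an $x$ and write $t=t_x$. Let $z_\perp$ be the component of $z$ orthogonal to $v_x$. Because $|v_x|<1$, the Lebesgue density of $\pi_x$ is $e^{-|z_\perp|^2/2}$ times a log-concave function. By (F4), $z_\perp$ satisfies the Gaussian tail bound about its mean, and $\tau_x$ is a positive log-concave variable.

We claim that

$$\pi_x(|\tau_x-t|\le1)\ge\frac1{25(1+t)}.\tag{11}$$

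The density of $\tau_x$ is nondecreasing on $(0,t]$ or nonincreasing on $[t,\infty)$. In the first case, (F4) gives $[t-1,t]$ mass at least $e^{-1}\min\{1,1/t\}$. In the second, (F4) and Markov's inequality give $[t,6t]$ mass at least $1/e-1/6>1/5$. Then $[t,t+1]$ has mass at least $\frac15\min\{1,1/(5t)\}$. This proves (11).

Let $\mu_x$ be $\pi_x$ conditioned on $|\tau_x-t|\le1$. By (11),

$$\omega_x\,d\mu_x/d\nu\le h(t)\mathbf 1_{K_x}.\tag{12}$$

On this slab, the coordinate of $z$ along $v_x$ is within $1/\rho$ of its $\pi_x$-mean. Combine this with (10), (11) and the tail bound for $z_\perp$. For every unit vector $y$ and every $u\ge0$,

$$\mu_x\Big\{z:\ \langle z,y\rangle<\frac{t\langle x,y\rangle-2}{\rho}-u\Big\}\le25(1+t)e^{-u^2/2}.\tag{13}$$

**Step 3: discarding extreme thresholds.** In (13), take $y=x$ and $u=\sqrt{2\log(50(1+t))}$. The complementary half-space has $\mu_x$-mass at least $1/2$. By (12),

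$$\omega_x\le2h(t)\exp\Big(-\frac12\Big(\frac{t-2}{\rho}-u\Big)_+^2\Big)\le Ce^{-ct^2},$$

where the last inequality uses $\rho<1$. Since $|A|\le e^L$, the points with $t_x>C\sqrt L$ have total weight at most $1$, for a suitable $C$.

Integrating (12) gives $\omega_x\le h(t_x)\nu(K_x)$. So the points with $h(t_x)<N_0/4$ have total weight at most $N_0/4$.

Remove both groups and the points of zero weight, and call the rest $A'$. Its weight is at least $3N_0/4-2\ge N_0/2$. This gives properties 1 and 2. Property 3 follows from (13), with $u$ a suitable multiple of $\sqrt{\log L}$. ∎

### D.2 Balancing

For each rich $A$, put $p^A_x=2\omega_x/(\varepsilon N_0)$ on $A'$ and $p_x^A=0$ elsewhere. Then $\sum_xp^A_x\ge1/\varepsilon$. Write $\mu^A_x$ and $t^A_x$ for the objects from Lemma 9, and assign the block

$$m(x,A)=\Big\lceil\log_2\frac{2h(t^A_x)}{\varepsilon^3N_0}\Big\rceil.$$

By property 2, $1\le m(x,A)\le CL$. Since the cells are disjoint, for every $A$ and $m$,

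$$\sum_{x:\,m(x,A)=m}p^A_x\,\frac{d\mu^A_x}{d\nu}\le\varepsilon^22^m.\tag{14}$$

We claim that there is a probability vector $(q_A)$ on the rich sets such that $p=\sum_Aq_Ap^A$ satisfies

$$\sum_x(Q(x)-p_x)_+\le B+2\varepsilon.\tag{15}$$

The left side is the maximum of $\sum_xb_x(Q(x)-p_x)$ over $b\in[0,1]^{\operatorname{supp}Q}$. By the minimax theorem, it suffices to find a good response to each $b$.

Let $A=\{x:b_x\ge\varepsilon\}$. If $A$ is rich, then $\sum_xb_xp^A_x\ge1$, so the response $A$ has value at most $0$. Otherwise (9) gives $\sum_xb_xQ(x)\le B+2\varepsilon$, and any response works. This proves (15).

### D.3 Coupling and detection

Draw $X\sim Q$ and an independent key. Given $X=x$, do the following with probability $\min\{1,p_x/Q(x)\}$:

- choose $A$ with probability $q_Ap^A_x/p_x$;
- draw $W\sim\mu^A_x$;
- replace a uniformly chosen vector of block $m(x,A)$ by $W$.

Call the resulting key $\tilde\zeta$. By (15), the probability that nothing is planted is at most $B+2\varepsilon$.

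Let $F_m$ be the $\nu$-density of the subprobability law of $W$ on the event that block $m$ is used. Each pair $(x,A)$ is chosen with probability at most $q_Ap^A_x$, so (14) gives $F_m\le\varepsilon^22^m$. The density of $\tilde\zeta$ with respect to $P_\zeta$ is

$$R=\Pr(\text{nothing is planted})+\sum_m2^{-m}\sum_{j=1}^{2^m}F_m(g_{m,j}).$$

Under $P_\zeta$, this density has mean $1$ and variance at most

$$\sum_m2^{-m}\int F_m^2\,d\nu\le\varepsilon^2\sum_m\int F_m\,d\nu\le\varepsilon^2.$$

The total variation distance between the two key laws is therefore at most $\varepsilon/2$. Use a maximal coupling to draw $\zeta\sim P_\zeta$ given $\tilde\zeta$. The pair $(X,\zeta)$ is our embedder, and both of its marginals are exact.

Now fix any $\rho$-attack. Given $X$, its output $Y$ is independent of all the other variables above. By property 3, the probability that a vector is planted and $\langle W,Y\rangle<t-C\sqrt{\log L}$ is at most $\varepsilon$, where $t=t_X^A$.

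Suppose that a vector is planted and this failure does not occur. Since $t\le C\sqrt L$,

$$\tfrac12\langle W,Y\rangle_+^2\ge\log h(t)-C\sqrt{L\log L}.$$

On the other hand, the block used has $2^m\le4\alpha h(t)/(\varepsilon^4e^\Delta)$. Its threshold in (3) therefore satisfies

$$\log\frac{m(m+1)2^m}{\alpha}\le\log h(t)-\Delta+C\log L.$$

For large $C_0$, the detector accepts whenever also $\zeta=\tilde\zeta$. The MD error is at most $(B+2\varepsilon)+\varepsilon+\varepsilon/2\le B+1/L$. ∎

## E Proofs for Section 4

**Lemma 10.** *Let $0\le s<\rho^2$. If $A$ consists of $M$ unit vectors with pairwise inner products at most $s$, then*

$$\log N_\rho(A)\ge\frac{\rho^2-s}{1-s}\log M-\sqrt{\log M}-1.$$

*Proof.* Let $X$ be uniform on $A$, put $t^2=2\log M/(1-s)$, and let $W=tX+Z$. For any feasible $v$, we have $\mathbb E\langle W,v_X\rangle=\rho t$. By (F1) and Jensen's inequality,

$$\log\mathcal Z(v)\ge\rho^2t^2/2-D(P_W\|\nu).$$

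Here $D(P_W\|\nu)=\mathbb E[F\log F]$, with $F=M^{-1}\sum_xe^{t\langle g,x\rangle-t^2/2}$.

By (F5), this expectation can only increase if the variables $\langle g,x\rangle$ are replaced by $\sqrt s\,\xi_0+\sqrt{1-s}\,\xi_i$, for independent standard normals $\xi_0,\dots,\xi_M$. Factoring out $\xi_0$ gives

$$D(P_W\|\nu)\le st^2/2+\mathbb E[F_0\log F_0],\qquad F_0=M^{-1}\sum_{i=1}^Me^{a\xi_i-a^2/2},\quad a^2=2\log M.$$

By symmetry, weighting by $F_0$ amounts to shifting $\xi_1$ by $a$. Jensen's inequality in the other coordinates then gives

$$\mathbb E[F_0\log F_0]\le\mathbb E\log(1+e^{a\xi_1})\le\log2+a/\sqrt{2\pi}.$$

Combining these bounds proves the lemma. ∎

**Proof of Corollary 3(a).** Draw $M=\lfloor e^H/H\rfloor$ samples from $Q$, independently of the key. Apply the embedder of Theorem 2 to their empirical law $\hat Q$, with $L=H$. Since $\mathbb E\hat Q=Q$, the result is an embedder for $Q$.

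Call a sample *isolated* if its cosine with every other sample is below $s$. The fraction $\chi$ of non-isolated samples has mean at most $Me^{-H}\le1/H$.

If $A$ contains at least $M/H$ isolated samples, Lemmas 6 and 10 give $e^{-\Delta}\alpha N_\rho(A)\ge1$, provided that $C$ is large. Otherwise $\hat Q(A)\le\chi+1/H$. Thus $B_{\hat Q}(e^{-\Delta}\alpha)\le\chi+1/H$. Averaging the bound of Theorem 2 over the samples gives MD error at most $3/H$. ∎

**Proof of Corollary 3(b).** Let $M=\lceil e^H\rceil$ and $s'=s-H^{-1/2}$. Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_M$ in dimension $O(H^2)$ with pairwise inner products at most $H^{-1/2}$. Take a unit vector $u_0$ orthogonal to all of them. Let $Q$ be uniform on the points

$$x_i=\sqrt{s'}\,u_0+\sqrt{1-s'}\,u_i .$$

Their pairwise cosines are below $s$, so every rotation of $Q$ has $H_s\ge H$.

In (2), take $v_i=au_0+bu_i$, where

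$$a=\frac{\sqrt{s'}}{\rho},\qquad b=\frac{\rho^2-s'}{\rho\sqrt{1-s'}}.$$

Then $\langle x_i,v_i\rangle=\rho$, and

$$\kappa':=\frac{b^2}{1-a^2}=\frac{\rho^2-s'}{1-s'}=\kappa+O(H^{-1/2}).$$

Let $p=1-1/H>\kappa'$. Integrate out $\langle g,u_0\rangle$, then use Jensen's inequality and bound the maximum by the sum:

$$N_\rho(\operatorname{supp}Q)\le\frac{\mathbb E\max_ie^{\kappa'\langle g,u_i\rangle^2/2}}{\sqrt{1-a^2}}\le\frac{(M\sqrt H)^{\kappa'/p}}{\sqrt{1-a^2}}=e^{\kappa H+O(\sqrt H)}.$$

Take $L=H+1$. For large $C$, we get $B_Q(e^\Delta\alpha)\ge1-1/H$. Theorem 1 then gives $\beta^*(Q,\alpha)>1-2/H$. ∎

**Proof of Corollary 4.** Let $A_0$ be the whole cube. By convexity, we may average a feasible $v$ over signed permutations. The stabilizer of $x$ fixes only multiples of $x$ in $\mathbb R^T$, so the average is $v_x=\rho x$. Hence, with $g$ standard Gaussian in $\mathbb R^T$,

$$N_\rho(A_0)=\mathbb E\,e^{\rho^2\|g\|_1^2/(2T)}=\mathbb E_{\lambda\sim\mathcal N(0,\rho^2/T)}\big(2\Phi(\lambda)e^{\lambda^2/2}\big)^T=e^{TE_\rho+o(T)},$$

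by Laplace's method.

If $Q(A)\ge1/T$, then $T^2$ random sign changes of $A$ cover $A_0$ with probability at least $1-2^Te^{-T}>0$. By Lemma 6, $N_\rho(A)\ge N_\rho(A_0)/T^2$.

Take $L=T$. If $E<E_\rho$, then $B_Q(e^{-\Delta}\alpha)\le1/T$ for large $T$. If $E>E_\rho$, the set $A_0$ shows that $B_Q(e^\Delta\alpha)\to1$. Theorem 1 gives both claims. ∎

**Proof of Proposition 5.** Choose the rotation at random from Haar measure, so that $X$ is uniform on the sphere. The attacker multiplies $X$ by an independent $\chi_n$ radius to obtain $G\sim\nu$, and sets $G'=\rho'G+\sqrt{1-\rho'^2}\,Z$. It outputs $G'/|G'|$ if this is an allowed output, and $X$ otherwise. By the law of large numbers, the second case has probability $o(1)$.

Put $\delta=\alpha^{(1+\rho')/2}$. At most $1/\delta$ clusters have spherical measure above $\delta$. Each contributes at most $\alpha$ to the detection probability.

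For a cluster of measure $m\le\delta$, Gaussian hypercontractivity bounds the probability that $G$ and $G'$ both lie in its cone by $m^{2/(1+\rho')}$. Together these clusters contribute at most $\delta^{(1-\rho')/(1+\rho')}$.

The total is at most $2\alpha^{(1-\rho')/2}+o(1)$ on average over rotations, and hence for some rotation. ∎

## References

- Ai, Z. and He, H. (2026). PASA: A principled embedding-space watermarking approach for LLM-generated text under semantic-invariant attacks. arXiv:2605.10977.
- Andoni, A., Laarhoven, T., Razenshteyn, I. and Waingarten, E. (2017). Optimal hashing-based time–space trade-offs for approximate near neighbors. *SODA*.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
- Christiani, T. (2017). A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*.
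- Cohen, A. and Lapidoth, A. (2002). The Gaussian watermarking game. *IEEE Trans. Inf. Theory* 48.
- Costa, M. (1983). Writing on dirty paper. *IEEE Trans. Inf. Theory* 29.
- Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Gumma, V., Majumdar, N. and Poria, S. (2026). SemField: A simple, linear, continuous, yet robust semantic watermark. arXiv:2610.11848.
- He, H., Liu, Y., Wang, Z., Mao, Y. and Bu, Y. (2025). Theoretically grounded framework for LLM watermarking: A distribution-adaptive approach. *NeurIPS*.
- He, H., Liu, Y., Shen, Z., Wang, Z., Mao, Y. and Bu, Y. (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
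- Hou, A. et al. (2024). SemStamp: A semantic watermark with paraphrastic robustness for text generation. *NAACL*.
- Huang, B. et al. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
- Huo, J. et al. (2026). PMark: Towards robust and distortion-free semantic-level watermarking with channel constraints.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Khaoulani, B. (1992). A Gordon–Chevet type inequality. arXiv:math/9201231.
- Kirchenbauer, J. et al. (2023). A watermark for large language models. *ICML*.
- Kuditipudi, R., Thickstun, J., Hashimoto, T. and Liang, P. (2024). Robust distortion-free watermarks for language models. *TMLR*.
- Lattimore, T. (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.
- Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2.
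- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Motwani, R., Naor, A. and Panigrahy, R. (2007). Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.* 21.
- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Vitale, R. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* 24.
- Wang, F.-Y. (2010). Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.* 94.
- Yossef, A., Patashnik, O. and Zamir, O. (2026). Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.
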